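\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
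\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\secref}[1]{Section~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Local Sample Size Barrier in Distributed Least Squares:\\
Unconditional Round Lower Bounds for Randomly Partitioned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a regularized least squares problem is split at random among $k$ machines, with $n$ examples on each. If the condition number $\kappa$ is at most about $n$, logarithmically many communication rounds suffice to solve it. For larger $\kappa$, lower bounds have been available only for restricted classes of algorithms. In this paper, we prove that \emph{every} protocol needs $\tilde{\Omega}(\sqrt{\kappa/n})$ rounds, even if each machine has unlimited computational power and broadcasts $n^2/\mathrm{poly}(k,\kappa/n)$ arbitrary bits per round, in dimension $n$. This matches known algorithms up to logarithmic factors. The bound covers the regime $n\ll\kappa\leq nk$, where half of the machines together hold a good preconditioner, so that it cannot be obtained by grouping the machines into two parties. Our main tool is a round lower bound for multiplying a vector by a chain of orthogonal matrices, when polynomially many machines see overlapping and slightly noisy parts of every matrix.
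\end{abstract}

\section{Introduction}

A basic task in large-scale learning is to solve the regularized least squares problem
\begin{equation}\label{eq:obj}
\min_{\bw\in\reals^d}F(\bw)=\frac{1}{2m}\sum_{s=1}^{m}\left(\inner{\bw,\bx_s}-y_s\right)^2+\frac{\lambda}{2}\norm{\bw}^2,
\qquad \norm{\bx_s}\leq 1,\quad |y_s|\leq 1,
\end{equation}
when the $m=nk$ examples are partitioned uniformly at random among $k$ machines, with $n$ examples on each. As usual, we refer to $\kappa=1/\lambda$ as the condition number. The machines alternate between local computation and rounds of communication, and the number of rounds is often the main cost.

Random partitioning helps, because the data of each machine is a without-replacement sample of the whole dataset. Building on Lee et al.\ \cite{lee}, Shamir \cite{shamir} used this to solve \eqref{eq:obj} to accuracy $\epsilon$ in $\Ocal(\log(1/\epsilon))$ rounds, provided that $\kappa$ is at most $n$ up to logarithmic factors. However, $\lambda$ is normally tuned to the \emph{total} sample size, and $\kappa$ may be as large as $m$. Adding machines then takes us out of the favorable regime. It is suggested in \cite{shamir} that logarithmically many rounds can no longer suffice once $\kappa\gg n$. We ask whether this is a property of the problem itself, or only of the algorithms that have been applied to it.

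\subsection{What is Already Known?}

On the algorithmic side, the best general guarantee in terms of $\kappa$ and $n$ is $\tilde{\Ocal}(1+\sqrt{\kappa/n})$ rounds. It is attained by accelerated distributed SVRG when the machines store additional samples \cite{lee}, and by using the Hessian of one machine as a preconditioner \cite{spag}.

Multi-round lower bounds of this form restrict what the machines may compute. Arjevani and Shamir \cite{arjevani} consider algorithms which combine gradients and local Hessian operations linearly. Their bounds do not apply to random partitions, and they pose the problem of removing the structural assumption for more than one round. Lee et al.\ \cite{lee} prove an $\tilde{\Omega}(\sqrt{\kappa/n})$ bound for general smooth losses and a class of first-order methods, and this is the evidence cited in \cite{shamir}. Such arguments track which coordinates can be non-zero when the Hessian is banded. They do not constrain a general protocol, which could simply transmit a banded Hessian in one round.

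Without structural assumptions, there are lower bounds for one round \cite{arjevani}, for one pass over a stream \cite{dagan,sharan}, and for the total number of bits under a worst-case partition \cite{vempala,ghadiri}. There are also tight bounds for algorithms which access the data by matrix-vector products \cite{braverman,derezinski}. In communication complexity, round lower bounds are typically based on pointer chasing \cite{nisan}. Variants have been studied for randomly partitioned inputs \cite{chakrabarti}, for overlapping inputs with few players and one-way communication \cite{viola}, and for chains of matrices over $\mathbb{F}_2$ with each matrix held by one player \cite{langberg}.

The regime $n\ll\kappa\leq m$ poses a difficulty which these works do not address. If we merge the machines into two parties, the larger one holds at least $m/2$ random examples, and the algorithms above finish in $\tilde{\Ocal}(1)$ rounds. Thus the data is highly redundant, and a hard instance must be one where many machines have partial information on the \emph{same} hidden object. A lower bound has to rule out that their simultaneous messages, once combined, reveal much more than any one of them knows.

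\subsection{Our Results}

We show that the barrier at $\kappa\approx n$ holds for all protocols. Specifically:
\begin{itemize}
\item For \eqref{eq:obj} on randomly partitioned data in dimension $d=n$, any protocol with messages of at most $n^2/\mathrm{poly}(k,\kappa/n)$ bits needs
\[
\Omega\left(\frac{\sqrt{\kappa/n}}{\log(k\kappa/n)}\right)
\]
rounds to get suboptimality below $n/\kappa$. The number of rounds is optimal up to logarithmic factors. The exponent $2$ in the message size is also optimal, since $\tilde{\Ocal}(n^2)$ bits describe all the data of a machine.
\item The same obstacle arises in learning from i.i.d.\ data. After $R$ rounds, the worst-case excess risk of linear regression is $\tilde{\Omega}(1/R^2)$, with only a logarithmic dependence on the number of machines.
\item Both results follow from a lower bound for computing $A_L\cdots A_1\bu_0$, where the $A_l$ are random orthogonal matrices and every machine sees up to three quarters of the rows of every matrix, with polynomially small independent noise. Whatever the overlaps between the machines, a round advances the computation by only logarithmically many matrices.
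\end{itemize}

The degree of the polynomial in the message size is a large universal constant, which we did not optimize. Consequently, the tight bound applies when $k$ and $\kappa/n$ are at most a small fixed power of $n$.

\secref{sec:prelim} defines the model. \secref{sec:ls} states the results for least squares, and \secref{sec:chain} states the result for matrix chains and explains the main ideas. The proofs are in \secref{sec:proofs}, followed by open questions in \secref{sec:summary}. Three self-contained lemmas are deferred to Appendix~\ref{app:technical}.

\section{Preliminaries and Notation}\label{sec:prelim}

Vectors are written in bold. For matrices, $\norm{\cdot}$ is the spectral norm and $\inner{\cdot,\cdot}$ is the trace inner product. The orthogonal projection on a subspace $V$ is $Q_V$, and the unit ball of $\reals^b$ is $\Ball$. Logarithms and mutual information $I(\cdot\,;\cdot)$ use the natural base, and all functions are assumed measurable. The notation $\tilde{\Ocal},\tilde{\Omega},\tilde{\Theta}$ suppresses logarithmic factors.

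\begin{definition}
An \emph{$(R,S)$-protocol}, for integers $R,S\geq 1$, consists of $R$ rounds. In each round, all machines simultaneously broadcast a message of $S$ bits each. A message is an arbitrary function of the sender's input, the messages of earlier rounds, and shared or private random coins. At the end, machine $1$ computes an output from its input, the messages and the coins. We let $\Pi_t$ denote the messages of the first $t$ rounds, with $\Pi_0$ empty and $\Pi_{R+1}=\Pi_R$.
\end{definition}

A \emph{normalized Gaussian} vector in $\reals^b$, or $b\times b$ matrix, has i.i.d.\ $N(0,1/b)$ entries. We use the following standard facts (see \cite{vershynin} for the first two).
\begin{enumerate}
\item[(F1)] A normalized Gaussian matrix $\Xi$ satisfies $\E\norm{\Xi}\leq 2$, $\E\norm{\Xi}^2\leq 9$, and $\Pr(\norm{\Xi}>2+s)\leq e^{-bs^2/2}$ for $s\geq0$. In particular, $\E(\norm{\Xi}-3)_+\leq 1/b$.
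\item[(F2)] $\Ball$ has a $(1/b)$-net $\Ncal\subseteq\Ball$ of size at most $(3b)^b$. The unit ball of an $r$-dimensional subspace $V$ contains a set of at most $5^r$ points, such that for any $\bq$, some point $\bv$ of the set satisfies $\norm{Q_V\bq}\leq 2\inner{\bv,\bq}$.
\item[(F3)] If $\E e^{sX_a}\leq e^{s^2v/2}$ for all $s\in\reals$ and $a=1,\ldots,q$, then $\E\max_a|X_a|\leq\sqrt{2v\log(2q)}$. We call such variables sub-Gaussian with variance parameter $v$.
\item[(F4)] If $\Xi$ is a normalized Gaussian matrix, and $X$ is a random matrix with $\norm{X}_F^2\leq r$, then $\E\inner{X,\Xi}\leq\sqrt{2r\,I(X;\Xi)/b}$. This is the mutual information bound of \cite{russo,xu}.
\end{enumerate}

\section{Least Squares on Randomly Partitioned Data}\label{sec:ls}

Our main result bounds the accuracy attainable in a given number of rounds.

\begin{theorem}\label{thm:main}
There is a universal constant $c\geq 1$ such that the following holds. Let $k\geq 2$ and $d\geq n$, and suppose that
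\[
S\leq\frac{n^2}{(kR)^{c}}~~,~~\epsilon=\frac{1}{c\,R^2\log^2(kR)}~~,~~0\leq\lambda\leq\frac{\epsilon}{n}.
\]
Then for any $(R,S)$-protocol, there is a dataset of $m=nk$ examples as in \eqref{eq:obj} on which its output $\hat{\bw}$ satisfies
\[
F(\hat{\bw})-\min_{\bw}F(\bw)~\geq~\epsilon
\]
with probability at least $0.9$ over the random partition and the coins of the protocol.
\end{theorem}

In terms of the condition number, this reads as follows.

\begin{corollary}\label{cor:main}
Let $k\geq2$, $d\geq n$, $\kappa=1/\lambda\geq 2n$ and $S\leq n^2/(k\kappa/n)^c$. Suppose that on every dataset, an $(R,S)$-protocol attains suboptimality less than $n/\kappa$ with probability at least $1/2$. Then
\[
R~\geq~\frac{\sqrt{\kappa/n}}{\sqrt{c}\,\log(k\kappa/n)}.
\]
\end{corollary}

For example, the common choice $\lambda=1/m$ requires $\Omega(\sqrt{k}/\log k)$ rounds. \thmref{thm:main} also locates the threshold for polylogarithmic round complexity. Suppose $k\leq n^{1/(4c)}$ and $S\leq n^{3/2}$. For any fixed $\beta>0$ and $\kappa\geq n^{1+\beta}$, reaching accuracy $1/n$ takes at least $n^{\min\{\beta/3,1/(4c)\}}$ rounds once $n$ is large. In contrast, $\tilde{\Ocal}(1)$ rounds of vector-sized messages suffice when $\kappa\leq n$.

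\begin{remark}[Tightness]
The matching upper bound is known, and we recall it briefly. Let $\bar{X}$ and $\bar{X}_1$ be the averages of $\bx_s\bx_s^\top$ over all examples and over those of machine $1$. For a suitable $\mu=\Theta(\log(2d)/n)$, with high probability $\bar{X}_1+\mu I$ is within a constant factor of $\bar{X}+\mu I$ in the semidefinite order. This is the argument of \cite[Theorem 2]{spag}, and the matrix Bernstein inequality it relies on also holds without replacement \cite{gross}. Preconditioning by $\bar{X}_1+(\mu+\lambda)I$ leaves a condition number of $\Ocal(1+\mu/\lambda)$, so accelerated gradient descent needs $\tilde{\Ocal}(1+\sqrt{\kappa/n})$ rounds, with one vector per machine in each. Under the usual convention that a vector takes $\tilde{\Ocal}(d)$ bits, the round complexity in the range of Corollary~\ref{cor:main} is therefore $\tilde{\Theta}(\sqrt{\kappa/n})$, whenever a message can hold a vector.
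\end{remark}

We now turn to the statistical setting. Each machine gets $n$ i.i.d.\ examples from an unknown distribution, and the goal is to minimize the risk $\Rcal(\bw)=\frac12\E(\inner{\bw,\bx}-y)^2$.

\begin{theorem}\label{thm:iid}
There is a universal constant $c\geq1$ such that the following holds. Let $k\geq 2$, $d\geq n\geq 2$, $q=kR\lceil\log n\rceil$ and $S\leq n^2/q^c$. For any $(R,S)$-protocol, there is a distribution supported on $\norm{\bx}\leq1$, $|y|\leq 1$, such that with probability at least $0.9$,
\[
\Rcal(\hat{\bw})-\min_{\bw}\Rcal(\bw)~\geq~\frac{1}{c\,R^2\log^2 q}.
\]
\end{theorem}

When $d=n$, the parametric rate for the pooled sample is $d/m=1/k$. Reaching it thus requires $\tilde{\Omega}(\sqrt{k})$ rounds.

\section{Matrix Chains with Overlapping Views}\label{sec:chain}

Both theorems are proved by a reduction from the following problem.

\begin{definition}[Chain problem]
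Fix a unit vector $\bu_0\in\reals^b$, a noise level $\sigma>0$, and $b\times b$ orthogonal projections $P_{il}$ of rank at most $3b/4$, for $i=1,\ldots,k$ and $l=1,\ldots,L$. All of these are public. Let $A_1,\ldots,A_L$ be Haar-distributed $b\times b$ orthogonal matrices, and let $\Xi_{il}$ be normalized Gaussian matrices, all independent. Machine $i$ receives
\[
Y_{il}=P_{il}(A_l+\sigma\,\Xi_{il}),\qquad l=1,\ldots,L.
\]
The goal is to output a vector $\hat{\bu}\in\Ball$ correlated with $\bu_L$, where $\bu_l=A_l\bu_{l-1}$. We call $l$ a \emph{layer}.
\end{definition}

If the machines jointly see every row and $\sigma$ is small, they can follow the chain in $L$ rounds. The next theorem shows that they cannot do much better.

\begin{theorem}\label{thm:chain}
There is a universal constant $\Lambda_0$ such that the following holds for any integer $\Lambda\geq\Lambda_0$. If
\[
k,R\leq\Lambda~~,~~\sigma=\frac{1}{\Lambda}~~,~~S\leq\frac{b^2}{\Lambda^{2000}}~~,~~L\geq(R+1)\lceil700\log\Lambda\rceil,
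\]
then any $(R,S)$-protocol for the chain problem satisfies $\E|\inner{\hat{\bu},\bu_L}|\leq1/\Lambda$.
\end{theorem}

The proof starts from two observations. First, by integration by parts on the orthogonal group, a vector can correlate with $A_l\bu_{l-1}$ only through a correlation with the noise of individual machines (\lemref{lem:rot}). This turns an arbitrary function of many messages into a sum over machines. Second, a subquadratic message describes the noise of its sender only on a low-dimensional subspace. This is useless unless the sender can already predict the relevant direction (\lemref{lem:index}).

On their own, these observations lose a factor of $\mathrm{poly}(k/\sigma)$ per round, which allows only logarithmically many rounds. To prevent the losses from compounding, we modify the vector being tracked after each round. We let the machines publish fictitious \emph{advice} vectors, until further advice captures almost none of it. This is an energy increment argument, as in the weak regularity lemma \cite{frieze}. We then subtract a small correction which cancels the captured part. The predictability of the corrected vector returns to its original level, and the corrections only add up.

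One obstacle remains. The subspace on which a machine has described its noise depends on that noise, which the machine does not know. If we reveal the noise so that the subspace can be published, the first observation fails. We therefore split the noise into many small pieces, and reveal one more piece with each advice vector. Using a small piece inflates the bound. However, the bound is a \emph{product} of two predictabilities, that of the tracked vector and that of the vector it is tested against. Making both small at once more than compensates (Proposition~\ref{prop:sat}).

\section{Proofs}\label{sec:proofs}

We first develop the tools needed for \thmref{thm:chain} and prove it. The reductions to least squares follow in the last two subsections.

\subsection{Results on Refined Views and Advice}\label{subsec:tools}

Assume the conditions of \thmref{thm:chain}. By conditioning on its coins, we may assume that the protocol is deterministic. Set
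\begin{gather*}
D=\lceil700\log\Lambda\rceil~~,~~\alpha=\Lambda^{-12}~~,~~\delta=\Lambda^{-30}~~,~~\theta=\Lambda^{-62}~~,~~\zeta=\Lambda^{-100},\\
N=\Lambda^{68}~~,~~J=2\Lambda^{133}~~,~~r=\lceil b\Lambda^{-500}\rceil~~,~~H=2r~~,~~C=kRS+Jb\log(3b)+JH.
\end{gather*}
All numerical inequalities below hold once $\Lambda_0$ is large enough. Since $S\geq1$, we have $b\geq\Lambda^{1000}$. It follows that $5^{2J}\leq5^r\leq e^H$ and $C\leq b^2\Lambda^{-750}$, and that
\begin{equation}\label{eq:small}
\frac{C}{rb}\leq\Lambda^{-250}~~,~~\frac{JH}{b}\leq8\Lambda^{-367}.
\end{equation}

We split the noise as $\sigma\,\Xi_{il}=\sum_{j=1}^{J+1}\tau_j\,\Xi_{il}^j$, where the $\Xi_{il}^j$ are independent normalized Gaussian matrices and
\[
\tau_1=\cdots=\tau_J=\frac{\sigma}{\sqrt{2J}}=\frac12\Lambda^{-67.5}~~,~~\tau_{J+1}=\frac{\sigma}{\sqrt2}.
\]
The \emph{basic variables} of layer $l$ are $A_l$ and the matrices $\Xi_{il}^j$ for all $i,j$. The \emph{level-$j$ view} of machine $i$ is
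\[
\Vcal_i^j=\left(Y_{il},\Xi_{il}^1,\ldots,\Xi_{il}^j\right)_{l=1,\ldots,L}.
\]
Note that $\Vcal_i^{J+1}$ determines $P_{il}A_l$ for every $l$. A \emph{hint of size $h$} is an arbitrary function of all the basic variables, with values in a fixed set of at most $e^h$ elements. Hints, views and the objects defined next exist only in the analysis, and do not affect the protocol.

\begin{definition}
A \emph{$t$-advice} of length $j\leq J$ is a sequence $\Acal=((h_1,\bv_1),\ldots,(h_j,\bv_j))$. Each $h_s$ is a hint of size $H$, and each $\bv_s\in\Ncal$ is a function of $(\Vcal_{i_s}^s,\Pi_t,h_1,\ldots,h_s)$ for some fixed machine $i_s$, which we call its owner. An \emph{extension} of $\Acal$ is obtained by appending entries.
\end{definition}

Every $t$-advice is also a $(t+1)$-advice. Given an advice $\Acal$, define the random subspace
\[
V_{il}(\Acal)=\Big(\mathrm{range}(P_{il})+\mathrm{span}\{\bv_s,A_l\bv_s:s\leq j\}\Big)^\perp.
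\]
It shrinks as $\Acal$ is extended, and it satisfies $\dim V_{il}(\Acal)-1\geq b/4-2J-1\geq b/5$.

\begin{definition}
Fix a $t$-advice $\Acal$, and a level $j\leq J+1$ larger than its length. A \emph{probe} of machine $i$ is a vector in $\Ball$ which is a function of $\Vcal_i^j$, $\Pi_t$, the hints of $\Acal$, and one more hint of size $H$. The \emph{predictability} of a random vector $\bp$ by machine $i$, with respect to $(t,\Acal,j)$, is
\[
\rho_i(\bp)=\sup\left\{\sqrt{\E\inner{\bv,\bp}^2}~:~\bv\text{ is a probe of machine }i\right\}.
\]
A \emph{$t$-guess} of machine $i$ is a vector in $\Ball$ which is a function of $\Vcal_i^{J+1}$, $\Pi_t$ and a hint of size $(J+1)H$.
\end{definition}

Every probe is a $t$-guess. Moreover, if $\Acal$ has length $j-1<J$, then any probe can be rounded to $\Ncal$ and appended to $\Acal$, together with its additional hint.

Our first lemma bounds the correlation with one piece of noise by a product of two predictabilities. The vectors $\bp,\bq$ may depend on the messages of round $t+1$, whereas the probes only use $\Pi_t$.

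\begin{lemma}\label{lem:index}
Let $\Acal$ be a $t$-advice of length less than $j\leq J+1$, and fix $i,l$. Let $Z$ consist of all basic variables except $U=(\Xi_{il}^1,\ldots,\Xi_{il}^j)$. Suppose $\bp,\bq\in\Ball$ are functions of $Z$, $\Acal$, $\Pi_{t+1}$ and a hint $h'$ of size $(J+1)H$. Then
\[
\E\left|\inner{\bp,P_{il}\Xi_{il}^j\bq}\right|~\leq~12\,\rho_i(\bp)\,\rho_i(\bq)+\zeta.
\]
\end{lemma}
\begin{proof}
Write $\Xi=\Xi_{il}^j$ and $P=P_{il}$. Let $\tilde{\bp}=\pm P\bp$, with the sign chosen so that $\inner{\tilde{\bp},\Xi\bq}\geq0$.

Let $G_0$ consist of the part of $\Vcal_i^j$ in layers other than $l$, and the matrix $P(A_l+\sum_{s>j}\tau_s\Xi_{il}^s)$. Then $G_0$ is a function of $Z$, and $(U,G_0)$ and $\Vcal_i^j$ determine each other. Let $h$ be the tuple of hints of $\Acal$. For each possible value $\eta$ of $h$, let $T^\eta$ consist of $\Pi_t$, the message of machine $i$ in round $t+1$ (if any), and the advice vectors owned by machine $i$, computed with $\eta$ in place of $h$. Set $G=(G_0,h,T^h)$. Since $\Xi$ is independent of $G_0$, and $(h,T^h)$ takes at most $e^C$ values, we have $I(\Xi;G)\leq C$.

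The transcript equals a given string if and only if each machine, given the earlier rounds of that string, sends the messages the string assigns to it. The inputs of the other machines are functions of $Z$. Hence each event $\{T^\eta=g\}$ is the intersection of an event on $(U,G_0)$ with an event on $Z$, and \lemref{lem:rect} gives $I(\Xi;Z\mid G)\leq JH$. The advice vectors and the round-$(t+1)$ messages of the other machines are functions of $(Z,G)$. Therefore $(\tilde{\bp},\bq)$ is a function of $Z$, $G$, $h'$ and a sign, and
\[
I(\Xi;\tilde{\bp},\bq\mid G)~\leq~JH+(J+1)H+\log2~\leq~4JH.
\]

Using an independent random seed, draw $r$ pairs $(\tilde{\bp}_s,\bq_s)$ independently from the conditional distribution of $(\tilde{\bp},\bq)$ given $(\Xi,G)$. By conditional independence, the mutual information between $\Xi$ and all these pairs is at most $C+4rJH$. Let
\[
E_s=\mathrm{span}\{\bq_1,\ldots,\bq_{s-1}\}~~,~~X=\sum_{s=1}^r\tilde{\bp}_s\left((I-Q_{E_s})\bq_s\right)^\top.
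\]
The vectors $(I-Q_{E_s})\bq_s$ are orthogonal, so $\norm{X}_F^2\leq r$. By (F4) and \eqref{eq:small}, some index $s$ satisfies
\[
\E\inner{\tilde{\bp}_s,\Xi(I-Q_{E_s})\bq_s}~\leq~\frac1r\,\E\inner{X,\Xi}~\leq~\sqrt{\frac{2C}{rb}+\frac{8JH}{b}}~\leq~\frac{\zeta}{2}.
\]
Replacing $(\tilde{\bp}_s,\bq_s)$ by $(\tilde{\bp},\bq)$ does not change the left hand side. After this replacement, fix a value of the seed for which the bound $\zeta/2$ still holds. Then $E=E_s$ and $E'=P\Xi E$ are subspaces of dimension at most $r$. They are functions of $(\Xi,G)$, and hence of $(\Vcal_i^j,\Pi_t,h)$. By (F1),
\[
\E\inner{\tilde{\bp},\Xi\bq}~\leq~\E\big[\norm{\Xi}\norm{Q_{E'}\bp}\norm{Q_E\bq}\big]+\frac{\zeta}{2}
~\leq~3\sqrt{\E\norm{Q_{E'}\bp}^2\cdot\E\norm{Q_E\bq}^2}+\frac1b+\frac{\zeta}{2}.
\]
Finally, take the set given by (F2) in $E$, and let a hint of size $H$ name its point most correlated with $\bq$. This point is a probe of machine $i$, so $\E\norm{Q_E\bq}^2\leq4\rho_i(\bq)^2$. In the same way $\E\norm{Q_{E'}\bp}^2\leq4\rho_i(\bp)^2$, and the lemma follows.
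\end{proof}

The second lemma expresses a correlation with the chain as a sum of correlations with noise.

\begin{lemma}\label{lem:rot}
Let $\Acal$ be a $t$-advice of length less than $j\leq J+1$, and fix a layer $l$. Let $\ba\in\Ball$ be a function of $\Acal$ and the basic variables of the layers before $l$. Suppose that either
\begin{enumerate}
\item[(i)] $V=\reals^b$, and $\bpsi\in\Ball$ is a function of $\Acal$, $A_{l+1},\ldots,A_L$ and a hint of size $H$; or
\item[(ii)] $V=V_{i_0l}(\Acal)$, and $\bpsi$ is a $(t+1)$-guess of some machine $i_0$.
\end{enumerate}
Let $\bphi=Q_V\bpsi$ and $\bz=Q_VA_l\ba$. Then
\[
\E\left|\frac{\dim V-1}{b}\inner{\bphi,\bz}-\frac{1}{\tau_j}\sum_i\left(\inner{\bphi,P_{il}\Xi_{il}^jA_l^\top\bz}-\inner{\bz,P_{il}\Xi_{il}^jA_l^\top\bphi}\right)\right|~\leq~\zeta,
\]
where the sum is over all machines in case (i), and over $i\neq i_0$ in case (ii).
\end{lemma}
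\begin{proof}
We drop the index $l$, and let $i$ range as in the statement. Let $\Fcal$ be the $\sigma$-field generated by the basic variables of the other layers, the matrices $\Xi_i^s$ for $s\neq j$, and the matrices $O_i=P_i(A+\tau_j\Xi_i^j)$. In case (ii), add $P_{i_0}A$ and all noise matrices of machine $i_0$. The whole transcript and all views of level less than $j$ are $\Fcal$-measurable, and in case (ii) so is $\Vcal_{i_0}^{J+1}$.

Since $\norm{P_iA}_F$ is constant, Bayes' rule shows that given $\Fcal$, the matrix $A$ has density proportional to
\[
\exp(b\inner{B,A})~~,\quad\text{where }B=\tau_j^{-2}\sum_iO_i.
\]
The density is with respect to Haar measure, conditioned on $P_{i_0}A$ in case (ii).

The hints involved take at most $e^{(2J+1)H}$ joint values. Fix such a value $\eta$, and substitute it for the hints in the definitions of $\bv_s,\ba,\bpsi,V,\bphi,\bz$. (Where needed, extend the defining functions arbitrarily within their ranges.) Then $\bv_s,\ba,\bpsi$ become $\Fcal$-measurable. In case (ii), condition further on $A\bv_s$ and $A^\top\bv_s$ for all $s$. In both cases, $V$ and $\bphi$ are now fixed. Moreover, $A$ ranges over a coset $\{OA_0:O\text{ orthogonal and equal to the identity on }V^\perp\}$, with density proportional to $\exp(b\inner{B,A})$. By \lemref{lem:parts}, the variable
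\[
\Delta^\eta=b\inner{B,\Omega A}-(\dim V-1)\inner{\bphi,\bz}~~,\quad\text{where }\Omega=\bphi\bz^\top-\bz\bphi^\top,
\]
is conditionally sub-Gaussian with variance parameter $b(1+4\norm{B})$. This parameter is $\Fcal$-measurable, so the same holds given $\Fcal$ alone. By (F1), its expectation is at most $13bk/\tau_j^2$. Applying (F3) given $\Fcal$, and then Jensen's inequality and \eqref{eq:small}, we get
\[
\frac1b\,\E\max_\eta|\Delta^\eta|~\leq~\frac{11}{\tau_j}\sqrt{\frac{kJH}{b}}~\leq~\zeta.
\]
Since $\Omega$ is skew-symmetric, $\inner{P_iA,\Omega A}=\mathrm{tr}(P_i\Omega)=0$, and so $\inner{B,\Omega A}=\tau_j^{-1}\sum_i\inner{P_i\Xi_i^j,\Omega A}$. Thus, when $\eta$ is the actual value of the hints, $|\Delta^\eta|/b$ is exactly the quantity in the statement.
\end{proof}

\subsection{Proof of \thmref{thm:chain}}

Let $l_t=(t+1)D$, and call $\{l_t+1,\ldots,l_{t+1}\}$ the \emph{window} after $l_t$. The proof rests on two propositions. The first constructs an advice from $t$ rounds, outside of which nothing can be predicted even after round $t+1$.

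\begin{proposition}\label{prop:sat}
Let $0\leq t<R$, and let $\Acal$ be a $t$-advice of length at most $\Lambda^{133}$. Let $\by_{l_t}\in\Ball$ be a function of $\Acal$ and the basic variables of layers $1,\ldots,l_t$, and define $\by_l=A_l\by_{l-1}$ in the window after $l_t$. Then $\Acal$ extends to a $t$-advice $\Acal'$ with at most $\Lambda^{132}$ more entries, such that
\[
\E\left|\inner{\bpsi,Q_{V_{il}(\Acal')}\by_l}\right|\leq\delta
\]
for every machine $i$, every $l$ in the window, and every $(t+1)$-guess $\bpsi$ of machine $i$.
\end{proposition}
\begin{proof}
All extensions in this proof are $t$-advice. For an extension $\Bcal$ of $\Acal$, define
\[
\Phi(\Bcal)=\sum_{i=1}^k\sum_{l=l_t+1}^{l_{t+1}}\E\norm{Q_{V_{il}(\Bcal)}\by_l}^2\in[0,kD].
\]
Each term is non-increasing under extension. Starting from $\Acal$, as long as appending at most $N$ entries can decrease $\Phi$ by more than $\theta$, do so. This stops after at most $NkD/\theta\leq\Lambda^{132}$ entries have been appended. Let $\Acal'$ be the result. There is room for $N$ more entries without exceeding length $J$.

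Fix $i,l,\bpsi$. We build further extensions $\Bcal_0=\Acal',\Bcal_1,\ldots,\Bcal_N$, one entry at a time. Given $\Bcal_s$, let
\[
\bz_s=Q_{V_{il}(\Bcal_s)}\by_l~~,~~\bphi_s=Q_{V_{il}(\Bcal_s)}\bpsi~~,~~\Psi_s=\theta^{-1}\E\norm{\bz_s}^2+\E\norm{\bphi_s}^2.
\]
For $s<N$, let $j_s$ be one more than the length of $\Bcal_s$. Let $\rho=\max_{i'}\rho_{i'}$, with respect to $(t,\Bcal_s,j_s)$, and let
\[
\mu_s=\max\left\{\theta^{-1}\rho(\bz_s)^2~,~\theta^{-1}\rho(A_l^\top\bz_s)^2~,~\rho(\bphi_s)^2~,~\rho(A_l^\top\bphi_s)^2\right\}.
\]
Take a probe attaining at least half of this maximum, round it to the nearest $\bv\in\Ncal$, and append it to get $\Bcal_{s+1}$. The vector $\bz_{s+1}$ is a projection of $\bz_s$, and is orthogonal to both $\bv$ and $A_l\bv$. Therefore
\[
\norm{\bz_s}^2-\norm{\bz_{s+1}}^2=\norm{\bz_s-\bz_{s+1}}^2\geq\max\left\{\inner{\bv,\bz_s}^2,\inner{\bv,A_l^\top\bz_s}^2\right\},
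\]
and likewise for $\bphi_s$. Rounding changes each squared inner product by at most $2/b$, so $\Psi_s-\Psi_{s+1}\geq\mu_s/2-2/(b\theta)$.

By the choice of $\Acal'$, we have $\E\norm{\bz_0}^2-\E\norm{\bz_N}^2\leq\theta$. Hence $\Psi_0-\Psi_N\leq2$, and some $s<N$ satisfies $\mu_s\leq4/N+4/(b\theta)\leq5/N$. For this $s$, both $\rho(\bphi_s)\rho(A_l^\top\bz_s)$ and $\rho(\bz_s)\rho(A_l^\top\bphi_s)$ are at most $5\sqrt{\theta}/N=5\Lambda^{-99}$.

Apply case (ii) of \lemref{lem:rot} to $\Bcal_s$, with $j=j_s$, $i_0=i$ and $\ba=\by_{l-1}$. We bound each term of the resulting sum over $i'\neq i$ by \lemref{lem:index}. This is valid, because $\Vcal_i^{J+1}$, the matrices $A_1,\ldots,A_L$ and the basic variables of earlier layers are all functions of the variable $Z$ associated with $(i',l,j_s)$. We get
\[
\frac15\,\E|\inner{\bphi_s,\bz_s}|~\leq~\zeta+\frac{2k}{\tau_{j_s}}\left(60\Lambda^{-99}+\zeta\right)~=~\Ocal(\Lambda^{-30.5}).
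\]
Finally, $\inner{\bpsi,\bz_s}=\inner{\bphi_s,\bz_s}$ and $\E\norm{\bz_0-\bz_s}\leq\sqrt{\theta}=\Lambda^{-31}$. Therefore $\E|\inner{\bpsi,\bz_0}|\leq\delta$, as required.
\end{proof}

The second proposition is the induction over rounds. The important point is that the bound in part (b) does not deteriorate with $t$.

\begin{proposition}\label{prop:ind}
For each $t=0,\ldots,R$, there is a $t$-advice $\Acal_t$ of length at most $t\Lambda^{132}$, and a vector $\by^t\in\Ball$ which is a function of $\Acal_t$ and the basic variables of layers $1,\ldots,l_t$, such that:
\begin{enumerate}
\item[(a)] $\E\norm{\by^t-\bu_{l_t}}\leq(t+1)\Lambda^{-3}$.
\item[(b)] If $\Bcal$ is any $t$-advice extending $\Acal_t$, and $\bphi\in\Ball$ is any function of $\Bcal$, $A_{l_t+1},\ldots,A_L$ and a hint of size $H$, then $\E|\inner{\bphi,\by^t}|\leq\alpha$.
\end{enumerate}
\end{proposition}
\begin{proof}
We construct $(\Acal_{t+1},\by^{t+1})$ for $t=-1,0,\ldots,R-1$, assuming the claim for $t$ when $t\geq0$. Set $\by^{-1}=\bu_0$. Let $\by_{l_t}=\by^t$, and $\by_l=A_l\by_{l-1}$ in the window after $l_t$. If $t=-1$, let $\Acal_{t+1}$ be empty. Otherwise, let it be the extension of $\Acal_t$ given by Proposition~\ref{prop:sat}.

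Write $V_{il}=V_{il}(\Acal_{t+1})$, and define the subspace $W_{il}$ by the orthogonal decomposition
\[
\reals^b=\mathrm{range}(P_{il})\oplus W_{il}\oplus V_{il},
\]
so that $\dim W_{il}\leq2J$. We claim that for all $i$, all $l$ in the window, and all $(t+1)$-guesses $\bpsi$ of machine $i$,
\begin{equation}\label{eq:two}
\E\left|\inner{\bpsi,Q_{V_{il}}\by_l}\right|\leq\delta\qquad\text{and}\qquad\E\norm{Q_{W_{il}}\by_l}\leq2\alpha.
\end{equation}
For $t\geq0$, the first bound is Proposition~\ref{prop:sat}. For the second, take the set given by (F2) in $W_{il}$, and let a hint name its point $\bv$ most correlated with $\by_l$. Since $\Acal_{t+1}$ is a $t$-advice, we may apply (b) to $\bphi=A_{l_t+1}^\top\cdots A_l^\top\bv$, which gives the bound.

For $t=-1$, we have $W_{il}=\{\mathbf{0}\}$, and $\bpsi$ depends only on $\Vcal_i^{J+1}$ and a hint. Given $\Vcal_i^{J+1}$ and $A_1,\ldots,A_{l-1}$, the vector $Q_{V_{il}}\by_l$ has a rotation-invariant distribution in a space of dimension at least $b/4$. For each fixed value of the hint, the inner product is thus sub-Gaussian with variance parameter $4/b$. The first bound in \eqref{eq:two} now follows from (F3) and \eqref{eq:small}.

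\paragraph{The part which a machine can predict.}
Let $K^i_{l,l'}=(P_{il}A_l)\cdots(P_{i,l'+1}A_{l'+1})$, with $K^i_{l,l}=I$. This matrix has norm at most $1$, and is a function of $\Vcal_i^{J+1}$. Unrolling the identity $\by_l=P_{il}A_l\by_{l-1}+Q_{W_{il}}\by_l+Q_{V_{il}}\by_l$ gives
\[
\by_l-\bg_{il}=K^i_{l,l_t}\by_{l_t}+\sum_{l'=l_t+1}^{l}K^i_{l,l'}Q_{V_{il'}}\by_{l'}~~,\quad\text{where}\quad
\bg_{il}=\sum_{l'=l_t+1}^{l}K^i_{l,l'}Q_{W_{il'}}\by_{l'}.
\]
We have $\norm{\bg_{il}}\leq D$, and $\E\norm{\bg_{il}}\leq2D\alpha$ by \eqref{eq:two}. Hence
\begin{equation}\label{eq:g}
\E\norm{\bg_{il}}^2\leq2D^2\alpha.
\end{equation}
Define $\bq_{il}=(\by_l-\bg_{il})/(D+1)\in\Ball$, and consider $l\in\{l_{t+1}-1,l_{t+1}\}$. By \lemref{lem:prod}, $\E\|K^i_{l,l_t}\|\leq3(11/12)^{(D-1)/2}\leq\delta$. Moreover, if $\bpsi$ is a $(t+1)$-guess of machine $i$, then so is $(K^i_{l,l'})^\top\bpsi$. By \eqref{eq:two}, every such $\bpsi$ therefore satisfies
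\begin{equation}\label{eq:q}
\E\inner{\bpsi,\bq_{il}}^2~\leq~\E|\inner{\bpsi,\bq_{il}}|~\leq~\delta.
\end{equation}

\paragraph{The correction.}
From now on let $l=l_{t+1}$, and write $\Gamma_i=P_{il}\Xi_{il}^{J+1}$. Define
\[
\bc=\frac{b}{(b-1)\tau_{J+1}}\sum_{i=1}^k\left(\Gamma_i\,\bg_{i,l-1}-A_l\Gamma_i^\top\bg_{il}\right)~~,~~
\by^{t+1}=\frac{\by_l-\bc}{\max\{1,\norm{\by_l-\bc}\}}.
\]
This is a function of $\Acal_{t+1}$ and the basic variables of layers $1,\ldots,l$. By Cauchy--Schwarz, (F1) and \eqref{eq:g}, we have $\E\norm{\bc}=\Ocal(k\Lambda D\sqrt{\alpha})\leq\Lambda^{-3}$. Projection on $\Ball$ does not increase the distance to $\bu_l\in\Ball$, and $\norm{\by_l-\bu_l}=\norm{\by^t-\bu_{l_t}}$. This proves (a).

To prove (b), let $\Bcal$ be a $(t+1)$-advice extending $\Acal_{t+1}$, and let $\bphi$ be as in (b) for $t+1$. Apply case (i) of \lemref{lem:rot} to $\Bcal$, with $t+1$ in place of $t$, and with $j=J+1$ and $\ba=\by_{l-1}$. Subtracting $\frac{b-1}{b}\inner{\bphi,\bc}$ from both of the terms compared there, we get
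\[
\frac{b-1}{b}\,\E|\inner{\bphi,\by_l-\bc}|~\leq~\zeta+\frac{D+1}{\tau_{J+1}}\sum_{i=1}^k\left(\E|\inner{\bphi,\Gamma_i\bq_{i,l-1}}|+\E\left|\inner{\bq_{il},\Gamma_iA_l^\top\bphi}\right|\right).
\]
The vectors $\bq_{i,l-1}$ and $\bq_{il}$ are functions of $\Bcal$, the matrices $A_1,\ldots,A_l$, and the basic variables of layers up to $l_t$. Hence \lemref{lem:index} applies to each term, with respect to $(t+1,\Bcal,J+1)$. Every probe is now a $(t+1)$-guess, so \eqref{eq:q} gives $\rho_i(\bq_{i,l-1}),\rho_i(\bq_{il})\leq\sqrt{\delta}$. Bounding the other predictability in each term by $1$, we conclude that
\[
\E|\inner{\bphi,\by^{t+1}}|~\leq~\E|\inner{\bphi,\by_l-\bc}|~=~\Ocal(k\Lambda D\sqrt{\delta})~=~\Ocal(\Lambda^{-13}\log\Lambda),
\]
which is at most $\alpha$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:chain}]
The output $\hat{\bu}$ is a function of $\Pi_R$ and the input of machine $1$. Its rounding $\bv\in\Ncal$ can therefore be appended to $\Acal_R$. Since $l_R\leq L$, we may apply Proposition~\ref{prop:ind} with $\bphi=A_{l_R+1}^\top\cdots A_L^\top\bv$, and get
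\[
\E|\inner{\hat{\bu},\bu_L}|~\leq~\frac1b+\E|\inner{\bphi,\bu_{l_R}}|~\leq~\frac1b+\alpha+(R+1)\Lambda^{-3}~\leq~\frac1\Lambda.\qedhere
\]
\end{proof}

\subsection{Proof of \thmref{thm:main} and Corollary \ref{cor:main}}\label{subsec:main}

Let $q=kR\geq2$ and $M=\lfloor k/2\rfloor$, so that $M\leq10q$. Set
\[
\Lambda=q^{c_0}~~,~~L=(R+1)\lceil700\log\Lambda\rceil~~,~~\ell=L+1~~,~~b=\lfloor n/\ell\rfloor~~,~~\gamma=\sqrt{M}/\Lambda.
\]
Here $c_0$ is a universal integer, large enough that $\Lambda\geq\max\{\Lambda_0,100\}$, and that $\gamma\leq1/(100\ell)$ whenever $M\leq10q$. For a large enough $c$, the assumptions of the theorem give $b\geq n/(2\ell)$, $S\leq b^2/\Lambda^{2000}$ and $\epsilon\leq1/(150\ell^2)$.

\paragraph{The dataset.}
Divide the first $\ell b$ coordinates of $\reals^d$ into blocks $0,\ldots,L$ of size $b$. Let $A_1,\ldots,A_L$ be independent Haar matrices, and let $\bu_0=(1,\ldots,1)/\sqrt{b}$. For $a=1,\ldots,b$, we define examples of the following \emph{types}, where $\be_a$ is the $a$-th standard basis vector and all unspecified coordinates are zero:
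\begin{itemize}
\item Type $(0,a)$: $\bx$ equals $\frac12\be_a$ in block $0$, and $y=\frac12$.
\item Type $(l,a)$, for $l\geq1$: $\bx$ equals $\frac12\be_a$ in block $l$ and $-\frac12(A_l^\top\be_a+\gamma\bg)$ in block $l-1$, and $y=0$. Here $\bg$ is a normalized Gaussian vector, drawn afresh for each example.
\end{itemize}
An example with $\norm{\bx}>1$ is replaced by the null example $(\mathbf{0},0)$. This does not happen if $\norm{\bg}\leq3$. The dataset consists of $M$ examples of each type, padded with null examples to size $m$. This is possible since $M\ell b\leq m$.

\paragraph{Reduction from the chain problem.}
The partition is independent of the matrices and the noise, so we may condition on it. Let $P_{il}$ project on the coordinates $a$ for which machine $i$ holds an example of type $(l,a)$. The number of examples from layer $l$ on machine $i$ is hypergeometric, with mean $Mb/k\leq b/2$. Chernoff's bound holds without replacement \cite{hoeffding}, so all $P_{il}$ have rank at most $3b/4$, except with probability $kLe^{-b/20}\leq0.01$.

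Given such a partition, the machines can generate their examples from an instance of the chain problem with $\sigma=1/\Lambda$, without communicating. Indeed, for each of its types, a machine knows a vector $A_l^\top\be_a+\sigma\bg_0$, where $\bg_0$ is a normalized Gaussian. It draws normalized Gaussians $\bg_1,\ldots,\bg_M$, with average $\bar{\bg}$, and forms
\[
A_l^\top\be_a+\sigma\bg_0+\gamma(\bg_s-\bar{\bg}),\qquad s=1,\ldots,M.
\]
The vector $\sigma\bg_0$ is distributed as $\gamma\bar{\bg}$, and both are independent of $(\bg_s-\bar{\bg})_s$. Hence these are $M$ independent copies of $A_l^\top\be_a+\gamma\bg$, of which the machine uses as many as it needs.

Write the first $\ell b$ coordinates of $\hat{\bw}$ as $\sqrt{b}\,\hat{\bv}$, where $\hat{\bv}=(\hat{\bv}_0,\ldots,\hat{\bv}_L)$. Let $\hat{\bu}=\hat{\bv}_L/\norm{\hat{\bv}_L}$, or $\hat{\bu}=\mathbf{0}$ if $\hat{\bv}_L=\mathbf{0}$. By \thmref{thm:chain} and Markov's inequality, $|\inner{\hat{\bu},\bu_L}|\leq0.6$ except with probability $2/\Lambda\leq0.02$. In that case $\norm{\hat{\bv}_L-\bu_L}\geq0.8$. For $\bv=(\bv_0,\ldots,\bv_L)$, define the residual
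\[
\br(\bv)=(\bv_0-\bu_0,~\bv_1-A_1\bv_0,~\ldots,~\bv_L-A_L\bv_{L-1}).
\]
Since the $A_l$ are orthogonal, $\norm{\bv_l-\bu_l}$ is at most the sum of the norms of the blocks of $\br(\bv)$, and hence at most $\sqrt{\ell}\norm{\br(\bv)}$. Therefore
\begin{equation}\label{eq:res}
\norm{\br(\hat{\bv})}\geq\frac{0.8}{\sqrt{\ell}}\qquad\text{and}\qquad\norm{\hat{\bv}}\leq\sqrt{\ell}+\ell\norm{\br(\hat{\bv})}.
\end{equation}

\paragraph{Suboptimality.}
For $s=1,\ldots,M$, let $G_s$ be the block matrix whose $(l,l-1)$ block has as its rows the noise vectors of the $s$-th examples of types $(l,1),\ldots,(l,b)$, and whose other blocks are zero. By (F1), all $G_s$ have norm at most $3$, except with probability $MLe^{-b/2}\leq0.01$. On this event no example is replaced, and the unregularized part of $F$ at $\sqrt{b}\,\bv$ equals
\[
\frac{Mb}{8m}\,f(\bv)~~,\quad\text{where}\quad f(\bv)=\frac1M\sum_{s=1}^M\norm{\br(\bv)-\gamma G_s\bv}^2.
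\]
The vector $\bu=(\bu_0,\ldots,\bu_L)$ has $\br(\bu)=\mathbf{0}$, so $f(\bu)\leq9\gamma^2\ell\leq0.001/\ell$. On the other hand, \eqref{eq:res} gives
\[
\sqrt{f(\hat{\bv})}~\geq~\norm{\br(\hat{\bv})}-3\gamma\norm{\hat{\bv}}~\geq~0.97\norm{\br(\hat{\bv})}-\frac{0.03}{\sqrt{\ell}}~\geq~\frac{0.74}{\sqrt{\ell}}.
\]
Thus $f(\hat{\bv})-f(\bu)\geq1/(2\ell)$. Since $M\geq k/3$, we have $Mb/(8m)\geq1/(48\ell)$. The regularization term at $\sqrt{b}\,\bu$ (padded with zeros) is $\lambda b\ell/2\leq\epsilon/2$. Overall, with probability at least $0.96$,
\[
F(\hat{\bw})-\min_{\bw}F(\bw)~\geq~\frac{1}{96\ell^2}-\frac{\epsilon}{2}~\geq~\epsilon.
\]
By averaging, the same holds for some fixed dataset. This proves \thmref{thm:main}.

For Corollary~\ref{cor:main}, suppose that $R$ is smaller than the stated bound. Then $R\leq\kappa/n$, so $S\leq n^2/(kR)^c$, and the value of $\epsilon$ in \thmref{thm:main} is at least $n/\kappa=\lambda n$. The theorem then contradicts the assumed guarantee.\qed

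\subsection{Proof of \thmref{thm:iid}}

We use the construction of Subsection~\ref{subsec:main}, with $q=kR\lceil\log n\rceil$ and $M=\lceil\log_2(100kn)\rceil\leq10q$. Given $A_1,\ldots,A_L$, the distribution returns an example of each type with probability $1/(2n)$, and the null example otherwise.

The number of examples from a given layer on a given machine is binomial with mean $b/2$, so the ranks are bounded as before, except with probability $0.01$. The probability that some machine has more than $M$ examples of one type is at most $kn\binom{n}{M}(2n)^{-M}\leq kn2^{-M}\leq0.01$. Conditioning on the types of all examples, the same reduction shows that \eqref{eq:res} holds with probability at least $0.96$.

The event $\norm{\bg}\leq2$ has probability at least $3/4$ and is invariant under $\bg\mapsto-\bg$, and on it the example is not replaced. When we restrict the risk to this event, the terms linear in $\bg$ cancel. Hence
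\[
\Rcal(\hat{\bw})~\geq~\frac34\cdot\frac{b}{16n}\norm{\br(\hat{\bv})}^2~\geq~\frac{0.015}{\ell^2}~~,\quad\text{while}\quad
\Rcal(\sqrt{b}\,\bu)~\leq~\frac{\gamma^2}{16}~\leq~\frac{10^{-5}}{\ell^2}.
\]
Since $\ell=\Ocal(R\log q)$, the theorem follows by averaging over $A_1,\ldots,A_L$.\qed

\section{Summary and Open Questions}\label{sec:summary}

We showed that for regularized least squares on randomly partitioned data, $\tilde{\Omega}(\sqrt{\kappa/n})$ rounds are necessary for any protocol with messages of $n^2/\mathrm{poly}(k,\kappa/n)$ bits. Within this range, the round complexity is determined by the sample size of a single machine, up to logarithmic factors. The redundancy of the data across machines gives essentially no further advantage.

Several questions remain. First, our bounds require $k$ to be at most a small power of $n$. It would be interesting to know whether they persist whenever the \emph{total} communication is $n^{2-\Omega(1)}$, which would allow nearly $n$ machines to send a vector each. Second, the upper bounds contain a factor of $\log(1/\epsilon)$ for high accuracy, which our lower bound does not capture. Third, our instances have dimension comparable to $n$, and we do not determine the round complexity for $d\ll n$. Finally, \thmref{thm:chain} depends on the machines having independent noise. We do not know whether it holds when their overlapping views are exact.

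\appendix

\section{Technical Lemmas}\label{app:technical}

The first lemma shows that the rectangle property of protocols approximately survives a short hint.

\begin{lemma}\label{lem:rect}
Let $U,Z$ be independent, and let $G_0$ be a function of $Z$. For each $\eta$ in a finite set $\Hcal$, let $T^\eta$ be a finite-valued function of $(U,Z)$, such that each event $\{T^\eta=g\}$ is the intersection of an event on $(U,G_0)$ with an event on $Z$. Then for any $\Hcal$-valued function $h$ of $(U,Z)$,
\[
I(U;Z\mid G_0,h,T^h)\leq\log|\Hcal|.
\]
\end{lemma}
\begin{proof}
Condition on $G_0$ throughout. Given $T^\eta=g$, the pair $(U,Z)$ has a product distribution. Conditioning further on $h=\eta$ gives a distribution whose Kullback--Leibler divergence from this product is $\log\frac{\Pr(T^\eta=g)}{\Pr(T^\eta=g,\,h=\eta)}$. Mutual information is at most the divergence from any product distribution. By Jensen's inequality, the quantity in the lemma is therefore at most
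\[
\sum_{\eta,g}\Pr(T^\eta=g,h=\eta)\log\frac{\Pr(T^\eta=g)}{\Pr(T^\eta=g,h=\eta)}~\leq~\log\sum_{\eta,g}\Pr(T^\eta=g)~=~\log|\Hcal|.\qedhere
\]
\end{proof}

The next lemma combines two ideas from Stein's method: infinitesimal rotations, as in \cite{meckes}, and a differential inequality for the moment generating function, as in \cite{chatterjee}.

\begin{lemma}\label{lem:parts}
Fix a subspace $V\subseteq\reals^b$ of dimension $p\geq2$, an orthogonal matrix $A_0$, a matrix $B$, and vectors $\ba\in\Ball$ and $\bphi\in V\cap\Ball$. Let $A=OA_0$, where $O$ is orthogonal and equal to the identity on $V^\perp$, with density proportional to $\exp(b\inner{B,A})$ with respect to Haar measure on such matrices. Define
\[
\bz=Q_VA\ba~~,~~\Omega=\bphi\bz^\top-\bz\bphi^\top~~,~~\Delta=b\inner{B,\Omega A}-(p-1)\inner{\bphi,\bz}.
\]
Then $\Delta$ is sub-Gaussian with variance parameter $b(1+4\norm{B})$.
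\end{lemma}
\begin{proof}
We use coordinates in an orthonormal basis $\be_1,\ldots,\be_p$ of $V$. For $i<j$, let $\partial_{ij}$ denote differentiation along the flow $A\mapsto\exp(s(\be_i\be_j^\top-\be_j\be_i^\top))A$, which preserves Haar measure. Let $X=\sum_{i<j}\Omega_{ij}\partial_{ij}$, so that $XA=\Omega A$. Since $\partial_{ij}\bz=z_j\be_i-z_i\be_j$ and $\Omega_{ij}=\phi_iz_j-z_i\phi_j$, we have
\[
\sum_{i<j}\partial_{ij}\Omega_{ij}=-\sum_{i<j}(\phi_iz_i+\phi_jz_j)=-(p-1)\inner{\bphi,\bz}.
\]
The derivative of the log-density along $X$ is $b\inner{B,\Omega A}$. Integration by parts thus gives $\E[\Delta f]=-\E[Xf]$ for every smooth function $f$ of $A$.

We have $\norm{\Omega}\leq1$, so $X\bz=\Omega\bz$ has norm at most $1$. Moreover, $X(\Omega A)=(X\Omega)A+\Omega^2A$, and each of these two terms has nuclear norm at most $2$. Hence $|X\Delta|\leq v:=b(1+4\norm{B})$. Taking $f=e^{s\Delta}$, we get
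\[
\left|\frac{d}{ds}\E e^{s\Delta}\right|=\left|s\,\E\left[(X\Delta)e^{s\Delta}\right]\right|\leq|s|\,v\,\E e^{s\Delta}.
\]
Integrating from $0$ gives $\log\E e^{s\Delta}\leq s^2v/2$.
\end{proof}

The last lemma shows that a single machine loses track of every vector within a few layers.

\begin{lemma}\label{lem:prod}
Let $P_1,\ldots,P_q$ be fixed orthogonal projections in $\reals^b$ of rank at most $3b/4$, and let $A_1,\ldots,A_q$ be independent Haar matrices. Then $K=(P_qA_q)\cdots(P_1A_1)$ satisfies $\E\norm{K}\leq3(11/12)^{q/2}$.
\end{lemma}
\begin{proof}
For a fixed unit vector $\bv$, the vector $A_l\bv$ is uniform on the sphere. The formula for the moments of the Beta distribution gives
\[
\E\norm{P_lA_l\bv}^{2b}=\prod_{s=0}^{b-1}\frac{\mathrm{rank}(P_l)+2s}{b+2s}\leq\left(\frac{11}{12}\right)^b.
\]
Let $\bg\sim N(0,I_b)$ be independent of $K$. Applying the above one layer at a time, and using $\E\norm{\bg}^{2b}=\prod_{s<b}(b+2s)\leq(3b)^b$, we get $\E\norm{K\bg}^{2b}\leq(3b)^b(11/12)^{qb}$. On the other hand, keeping only the component of $\bg$ along a top right singular vector of $K$,
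\[
\E\norm{K\bg}^{2b}~\geq~(2b-1)!!\cdot\E\norm{K}^{2b}~\geq~(b/e)^b\,\E\norm{K}^{2b}.
\]
Therefore $\E\norm{K}^{2b}\leq(3e)^b(11/12)^{qb}$. The lemma follows by Jensen's inequality, since $\sqrt{3e}<3$.
\end{proof}

\end{document}
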